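\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Exact Majorization Analysis of the NLMS Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks whether white input is the best input for the normalized least mean squares (NLMS) algorithm, and answers exactly for independent circular complex Gaussian regressors. For every filter length $M\geq2$ and every stable step-size, spreading the input eigenvalues strictly increases the steady-state excess mean-square error (EMSE) and mean-square deviation (MSD), but strictly \emph{decreases} the lag error in tracking an isotropic random walk. With a tuned step-size, white input is a strict local \emph{maximum} of the tracking EMSE at all noise and drift levels. The analysis rests on an explicit solution of the steady-state variance relation through the roots of one scalar equation. It also shows that the separation principle never underestimates the EMSE, and that its relative error is largest at small step-sizes and vanishes at the edge of stability.
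\end{abstract}

\section{Introduction}
Eigenvalue spread in the input is usually counted as a defect for an adaptive filter. For the NLMS algorithm its effect is hard to determine, because the normalization couples all the modes of the input. The standard way around this difficulty is the separation principle \cite{Yousef,Sayed}, which treats the input energy as independent of the a priori error. For step-size $\mu$, noise variance $\sigma_v^2$ and input correlation matrix ${\bf R}_u$, it approximates the steady-state EMSE by
\begin{equation}\label{sep}
\zeta_{sep}=\frac{\mu\sigma_v^2}{2-\mu}\,\mbox{Tr}({\bf R}_u)\,E\left[\frac{1}{\|{\bf u}\|^2}\right].
\end{equation}
The lag error that it predicts depends on ${\bf R}_u$ only through the trace.

Several works have studied the role of the input spectrum. Integral expressions for the NLMS moments go back to \cite{Bershad,Rupp}, and the moment matrices of the LMS and the NLMS are compared in \cite{Robust}. The closest works to ours are \cite{Hujaili,Ali}. The idea of ordering the inputs by majorization is theirs, and they conclude that the steady-state EMSE is Schur-convex. To our knowledge, that conclusion rests on the approximation (\ref{sep}).\footnote{This description of \cite{Hujaili,Ali} is from memory, as their full texts were not available to us. No proof below relies on them.} Al-Naffouri, Moinuddin and Ali \cite{Source} then gave a mean-square analysis for complex Gaussian input that needs no separation. Their exact performance measures contain the inverse of a full $M\times M$ matrix with transcendental entries, so the effect of the spectrum cannot be read from them.

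In this work, we ask which of the exact measures of \cite{Source} are monotone in the eigenvalue spread, and in which direction. The steady-state EMSE and MSD increase with the spread, which extends the conclusion of \cite{Hujaili,Ali} to the exact expressions at all step-sizes. The convergence rate is not monotone. The lag error is monotone in the opposite direction, an effect that the separation principle cannot see. This effect is strong enough that a tuned filter always tracks better with slightly colored input than with white input. We also obtain the sign of the error in (\ref{sep}) and an explicit bound on it.

Section~\ref{perf} sets up the performance measures and states the results. Section~\ref{method} reduces the problem to averages over one scalar variable. The proofs are in Section~\ref{eval}, except for one inequality that is proved in Appendix~A. Section~\ref{num} gives a numerical example and Section~\ref{con} concludes.

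\section{Performance of the NLMS Algorithm and the Input Spread}\label{perf}

\subsection{System Model}
We use the model of \cite{Source}. The data satisfy $d_i={\bf u}_i{\bf w}_i^o+v_i$ with ${\bf w}_i^o={\bf w}_{i-1}^o+{\bf q}_i$, and the filter is
\begin{equation}
{\bf w}_i={\bf w}_{i-1}+\mu\frac{{\bf u}_i^*}{\|{\bf u}_i\|^2}(d_i-{\bf u}_i{\bf w}_{i-1}),\qquad 0<\mu<2 .
\end{equation}
The sequences $\{{\bf u}_i\}$, $\{v_i\}$ and $\{{\bf q}_i\}$ are zero-mean, i.i.d.\ and mutually independent. The noise has variance $\sigma_v^2$, and the drift is isotropic with covariance $\sigma_q^2{\bf I}$. The regressors are circular complex Gaussian rows of length $M\geq2$. After a rotation, their correlation matrix is $\Lam=\diag(\lam)$ with $\lam\in(0,\infty)^M$. Throughout,
\begin{equation}
\kappa=\frac{\mu}{2-\mu},\qquad T=\sum_k\lambda_k,\qquad g=E\left[\frac1{\|{\bf u}\|^2}\right].
\end{equation}

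We write $\tilde\lam\prec\lam$, and call $\lam$ more spread, if the two vectors have the same sum and, for each $k$, the $k$ largest entries of $\lam$ sum to at least as much as those of $\tilde\lam$. A function $f$ is strictly Schur-convex if $f(\tilde\lam)<f(\lam)$ whenever $\tilde\lam\prec\lam$ and $\tilde\lam$ is not a permutation of $\lam$. It is strictly Schur-concave if $-f$ is strictly Schur-convex. White input is the least spread input of a given power.

\subsection{Mean Square Performance}
The weight error $\tilde{\bf w}_i={\bf w}_i^o-{\bf w}_i$ obeys the variance relation \cite{TranData,Source}
\begin{equation}\label{var}
E\|\tilde{\bf w}_i\|^2_{\sig}=E\|\tilde{\bf w}_{i-1}\|^2_{{\bf F}\sig}+\mu^2\sigma_v^2\,{\bf c}^T\sig+\sigma_q^2\,\one^T{\bf F}\sig,
\qquad {\bf F}={\bf I}-2\mu\diag({\bf a})+\mu^2{\bf B}.
\end{equation}
Here $\|{\bf w}\|^2_{\sig}=\sum_k\sigma_k|w(k)|^2$ and
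\begin{equation}
a_k=E\left[\frac{|u(k)|^2}{\|{\bf u}\|^2}\right],\quad
B_{kl}=E\left[\frac{|u(k)|^2|u(l)|^2}{\|{\bf u}\|^4}\right],\quad
c_k=E\left[\frac{|u(k)|^2}{\|{\bf u}\|^4}\right].
\end{equation}
In the notation of \cite{Source}, ${\bf A}=2\diag({\bf a})$ and ${\bf C}=\diag({\bf c})$. Note that ${\bf B}\one={\bf a}$, $\one^T{\bf a}=1$ and $\one^T{\bf c}=g$. The matrix ${\bf F}$ has nonnegative entries and row sums $1-\mu(2-\mu)a_k<1$. Hence (\ref{var}) converges, and its rate is $\gamma=1-\lambda_{max}({\bf F})>0$.

The matrix ${\bf L}=\diag({\bf a})-{\bf B}$ is a graph Laplacian, and
\begin{equation}
{\bf I}-{\bf F}=\mu(2-\mu){\bf H},\qquad {\bf H}=\diag({\bf a})+\kappa{\bf L},\qquad {\bf H}\one={\bf a}.
\end{equation}
Define
\begin{equation}
{\bf y}={\bf H}^{-1}{\bf c},\quad {\bf x}={\bf H}^{-1}\lam,\qquad Z=\lam^T{\bf y},\quad W=\one^T{\bf y},\quad X=\one^T{\bf x}.
\end{equation}
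Letting $i\to\infty$ in (\ref{var}) with $\sig=({\bf I}-{\bf F})^{-1}\lam$ or $\sig=({\bf I}-{\bf F})^{-1}\one$ gives the measures in Table~\ref{tab1}. The first two refer to a time-invariant system. The tracking EMSE is $\zeta_{track}=\zeta+\zeta_{lag}$.

\begin{table}[h]
\caption{Exact performance measures and their response to a larger eigenvalue spread.}\label{tab1}
\centering
\begin{tabular}{|l|l|l|}
\hline Performance Measure & Expression & Effect of Spread\\
\hline Steady-state EMSE & $\zeta=\kappa\sigma_v^2Z$ & strictly increases\\
\hline Steady-state MSD & $\kappa\sigma_v^2W$ & strictly increases\\
\hline Lag error & $\zeta_{lag}=\sigma_q^2\big[X/(\mu(2-\mu))-T\big]$ & strictly decreases\\
\hline Convergence rate & $\gamma=\mu(2-\mu)\lambda_{min}({\bf H})$ & not monotone ($M\geq3$)\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{main}
For every $M\geq2$ and $0<\mu<2$, the functions $Z$ and $W$ are strictly Schur-convex in $\lam$, and $X$ is strictly Schur-concave. For $M\geq3$, the rate $\gamma$ is neither Schur-convex nor Schur-concave.
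\end{theorem}

For white input, ${\bf c}=g{\bf a}$ and $\lam=T{\bf a}$, so ${\bf y}=g\one$ and ${\bf x}=T\one$, with $g=M/((M-1)T)$. Theorem~\ref{main} therefore gives
\begin{equation}\label{white}
Z\geq\frac{M}{M-1},\qquad W\geq\frac{M^2}{(M-1)T},\qquad X\leq MT,
\end{equation}
each with equality only for white input.

\begin{theorem}\label{septhm}
The approximation (\ref{sep}) satisfies
\begin{equation}\label{sepbound}
0\leq\zeta_{sep}-\zeta\leq\frac{\mu\sigma_v^2}{2}\,\frac{\max_k\lambda_k}{T}.
\end{equation}
The ratio $\zeta/\zeta_{sep}$ is nondecreasing in $\mu$ and tends to $1$ as $\mu\to2$.
\end{theorem}

Thus the Schur-convexity of (\ref{sep}) is the limiting case $\mu\to2$ of Theorem~\ref{main}.

\begin{theorem}\label{track}
Fix the input power $T$. The infimum of $X$ over all spectra is $T\big(1+(M-1)\mu/2\big)$. Moreover, for all $\sigma_v^2>0$ and $\sigma_q^2>0$, white input is a strict local maximum of $\inf_{0<\mu<2}\zeta_{track}$ as a function of $\lam$.
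\end{theorem}

In particular, for small step-sizes color can reduce the lag error by a factor close to $M$.

\section{Our Methodology}\label{method}
We keep the moments in integral form and solve ${\bf H}{\bf y}={\bf c}$ under the integral sign. For $t\geq0$, let
\begin{equation}
m_k=\frac1{1+\lambda_kt},\qquad \tau_k=tm_k,\qquad n_k=\lambda_k\tau_k=1-m_k,\qquad K=1+\kappa\sum_kn_k .
\end{equation}
Primes denote derivatives in $t$, so that $\tau_k'=m_k^2$. The Laplace transform of the input energy is $\varphi(t)=E[e^{-t\|{\bf u}\|^2}]=\prod_km_k$, and $\int_0^\infty\varphi\,dt=g$ is finite because $M\geq2$. We write
\begin{equation}
\av{f}=\frac1g\int_0^\infty f(t)\varphi(t)\,dt,\qquad \Cov(f,h)=\av{fh}-\av f\av h .
\end{equation}

We use two elementary facts repeatedly. The first is Chebyshev's inequality: under any probability law, two increasing functions have nonnegative covariance. The covariance is positive if both are strictly increasing and the law is not a point mass. The second is integration by parts. Since $-t\varphi'=\varphi\sum_kn_k$ and $t\varphi\to0$ at infinity,
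\begin{equation}\label{ibp}
\av{Kf}=\av{f+\kappa(tf)'}
\end{equation}
for every rational function $f$ that is bounded on $[0,\infty)$.

Inserting $\|{\bf u}\|^{-2}=\int_0^\infty e^{-t\|{\bf u}\|^2}dt$ and $\|{\bf u}\|^{-4}=\int_0^\infty te^{-t\|{\bf u}\|^2}dt$ in the moments gives
\begin{equation}\label{mom}
a_k=g\lambda_k\av{m_k},\qquad c_k=g\lambda_k\av{tm_k},\qquad B_{kl}=g\lambda_k\av{m_kn_l}\quad(k\neq l).
\end{equation}
These are smooth in $\lam$, also at repeated eigenvalues. Because $({\bf L}{\bf v})_k=\sum_{l\neq k}B_{kl}(v_k-v_l)$, every vector ${\bf v}$ satisfies
\begin{equation}\label{Hv}
({\bf H}{\bf v})_k=g\lambda_k\Big\langle m_k\Big(Kv_k-\kappa\sum_ln_lv_l\Big)\Big\rangle .
\end{equation}
Now put
\begin{equation}\label{pR}
z_k=\lambda_ky_k,\qquad p=1+\kappa\sum_kz_km_k,\qquad R=\frac{tp}{K}=\frac{t+\kappa\sum_ky_kn_k}{K}.
\end{equation}
By (\ref{mom}) and (\ref{Hv}), the system ${\bf H}{\bf y}={\bf c}$ reads
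\begin{equation}\label{stat}
\av{Km_k(R-y_k)}=0,\quad\mbox{or equivalently}\quad\av{pn_k}=z_k\av{Km_k},\qquad k=1,\dots,M.
\end{equation}
So the whole steady state is encoded in the single rational function $R$. We find $R$ explicitly in the next section. The orderings of $W$ and $X$ then follow from two comparisons that act in the same direction. For $Z$ they act in opposite directions, and we estimate the gradient instead.

\section{Evaluation and Ordering of the Performance Measures}\label{eval}

\subsection{The Steady State in Explicit Form}
Let $d$ be the number of distinct eigenvalues. The rational function $K$ has degree $d$, simple poles at the points $-1/\lambda_k$, and a positive derivative elsewhere on the real line. It therefore has one zero between each pair of consecutive poles and, as $K(0)=1$, one between the last pole and the origin. Write these $d$ zeros as $-1/s_j$. The positive numbers $s_1,\dots,s_d$ are the roots of
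\begin{equation}\label{secular}
1+\kappa\sum_k\frac{\lambda_k}{\lambda_k-s}=0 .
\end{equation}
Equations of this type are familiar for rank-one modifications of a diagonal matrix \cite{Golub}, such as the variance matrix of the LMS \cite{Feuer}. Here one appears although the coupling ${\bf B}$ is a full matrix.

Set $s_0=0$. Partial fractions give
\begin{equation}\label{pf}
\frac1{K(t)}=\sum_{j=0}^d\frac{w_j}{1+s_jt},\qquad w_0=\frac1{1+\kappa M},\qquad w_j=\frac{s_j}{K'(-1/s_j)}>0\quad(j\geq1).
\end{equation}
Evaluating (\ref{pf}) at $t=0$ and at $t=-1/\lambda_k$ shows that
\begin{equation}\label{wsum}
\sum_{j=0}^dw_j=1,\qquad \sum_{j=0}^d\frac{w_j}{s_j-\lambda_k}=0 .
\end{equation}
Finally, using (\ref{ibp}), define
\begin{equation}\label{beta}
\beta(s)=\av{\frac{K}{1+st}}=\av{\frac1{1+st}+\frac{\kappa}{(1+st)^2}},\qquad U(s)=\frac{\beta(0)}{\beta(s)}=\frac{1+\kappa}{\beta(s)} .
\end{equation}
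These functions are elementary.\footnote{For distinct eigenvalues, $g\beta=f+\kappa\frac{d}{ds}(sf)$, where $f(s)=\sum_k\frac{\lambda_k^{M-1}}{\prod_{l\neq k}(\lambda_k-\lambda_l)}\frac{\ln(\lambda_k/s)}{\lambda_k-s}$ and $g=f(0^+)$.}

\begin{proposition}\label{explicit}
We have
\begin{equation}\label{Rx}
R(t)=\sum_{j=0}^dw_jU(s_j)\frac{t}{1+s_jt},\qquad y_k=\sum_{j=0}^d\frac{w_jU(s_j)}{s_j-\lambda_k},\qquad x_k=\frac{1+\kappa Z+z_k}{(1+\kappa)g},
\end{equation}
and
\begin{equation}\label{ZWX}
1+\kappa Z=\sum_{j=0}^dw_jU(s_j),\quad
W=\frac{1}{\kappa w_0}\sum_{j=1}^dw_j\frac{U(s_j)-1}{s_j},\quad
X=\frac{1}{\kappa w_0}\sum_{j=1}^d\frac{w_j}{g\beta(s_j)} .
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar R$ and $\bar y_k$ denote the first two expressions in (\ref{Rx}), so that $\bar y_k=\bar R(-1/\lambda_k)$. Consider $K\bar R-\kappa\sum_k\bar y_kn_k$. The zeros of $K$ cancel the poles of $\bar R$, and the sum cancels the poles of $K$, so this function is a polynomial. It vanishes at $0$ and equals $t+O(1)$ at infinity. Hence it equals $t$, which means that $\bar R$ and $\bar{\bf y}$ are related as in (\ref{pR}). Next,
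\[
m_k\left(\frac t{1+st}-\frac1{s-\lambda_k}\right)=-\frac1{(s-\lambda_k)(1+st)} .
\]
Together with (\ref{wsum}), this gives
\[
\av{Km_k(\bar R-\bar y_k)}=-\sum_j\frac{w_jU(s_j)\beta(s_j)}{s_j-\lambda_k}=-(1+\kappa)\sum_j\frac{w_j}{s_j-\lambda_k}=0 .
\]
Thus $\bar{\bf y}$ solves (\ref{stat}), so $\bar{\bf y}={\bf y}$ and $\bar R=R$. It follows that
\begin{equation}\label{pmean}
\av p=\av{KR/t}=\sum_jw_jU(s_j)\beta(s_j)=1+\kappa .
\end{equation}

Let $r=1+\kappa Z$, so that $p=r-\kappa\sum_kz_kn_k$. By (\ref{Hv}), (\ref{stat}) and (\ref{pmean}),
\[
\big({\bf H}({\bf z}+r\one)\big)_k=g\lambda_k\av{z_kKm_k+pm_k}=g\lambda_k\av p=(1+\kappa)g\lambda_k ,
\]
which is the formula for $x_k$. The formula for $Z$ is the identity $R'(0)=p(0)$. The formula for $W$ follows by letting $t\to\infty$ in $R-t/K=\kappa\sum_ky_kn_k/K$. Summing the $x_k$ gives
\begin{equation}\label{XZ}
X=\frac{M+(1+\kappa M)Z}{(1+\kappa)g}=\frac{1+\kappa Z-w_0}{\kappa w_0(1+\kappa)g},
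\end{equation}
and the formula for $X$ follows from that for $Z$.
\end{proof}

In particular, $R$ is positive and strictly increasing for $t>0$. By (\ref{stat}), $y_k$ is a weighted mean of $R$, so $y_k>0$. Hence $p$ is positive and decreasing.

\subsection{Ordering of the MSD and the Lag Error}\label{easy}
We use the theorem that the reciprocal of a nonzero Stieltjes function is a complete Bernstein function \cite[Theorems 6.2 and 7.3]{SSV}. In the form needed here it says the following. If $\beta(s)=\int(1+st)^{-1}\nu(dt)$ for a finite nonzero positive measure $\nu$ on $(0,\infty)$, then there is a positive measure $\pi$ on $[0,\infty)$ such that
\begin{equation}\label{cbf}
\frac{\beta(0)}{\beta(s)}=1+\int\frac{s}{1+st}\,\pi(dt),\qquad s>0 .
\end{equation}

Let $\tilde\lam\prec\lam$, with $\tilde\lam$ not a permutation of $\lam$, and mark the quantities that belong to $\tilde\lam$ with a tilde. For $t>0$, the map $\lambda\mapsto\lambda t/(1+\lambda t)$ is strictly concave, so $K<\tilde K$. Since $\kappa t\,(\ln(\varphi/\tilde\varphi))'=\tilde K-K$, the ratio $\varphi/\tilde\varphi$ increases strictly from $1$. The second integrand in (\ref{beta}) is positive and strictly decreasing in $t$. Using $\varphi>\tilde\varphi$ and then Chebyshev's inequality, we obtain the first comparison,
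\begin{equation}\label{comp1}
g>\tilde g,\qquad g\beta(s)>\tilde g\tilde\beta(s),\qquad U(s)>\tilde U(s)\qquad(s>0).
\end{equation}

For the second comparison, note that $w_0=\tilde w_0$ and that, by (\ref{pf}),
\[
\sum_{j\geq1}\frac{w_j}{1+s_jt}=\frac1K-w_0,\qquad \sum_{j\geq1}\frac{w_js_j}{1+s_jt}=\frac1t\left(1-\frac1K\right).
\]
For all $t\geq0$, the first sum is at least its counterpart for $\tilde\lam$, and the second is at most its counterpart. Integrating against the measure that represents $\tilde U$ in (\ref{cbf}) yields
\begin{equation}\label{comp2}
\sum_{j\geq1}w_j\frac{\tilde U(s_j)-1}{s_j}\geq\sum_{j\geq1}\tilde w_j\frac{\tilde U(\tilde s_j)-1}{\tilde s_j},\qquad
\sum_{j\geq1}\frac{w_j}{\tilde\beta(s_j)}\leq\sum_{j\geq1}\frac{\tilde w_j}{\tilde\beta(\tilde s_j)} .
\end{equation}
Applying (\ref{comp1}) and then (\ref{comp2}) in (\ref{ZWX}) gives $W>\tilde W$ and $X<\tilde X$.

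\subsection{Ordering of the EMSE}
Up to a permutation, any $\tilde\lam\prec\lam$ is reached from $\lam$ by finitely many transfers that move two entries toward each other \cite[Lemma 2.B.1]{MOA}. The function $Z$ is smooth and symmetric. Writing $\partial_j=\partial/\partial\lambda_j$, it therefore suffices to prove that
\begin{equation}\label{goal}
\partial_1Z>\partial_2Z\qquad\mbox{whenever}\quad\delta=\lambda_1-\lambda_2>0 .
\end{equation}

We first compute the gradient. Treat $r$ and ${\bf z}$ as free variables, and let
\[
V=\sum_kz_k^2m_k,\qquad Q=\Big(r-\kappa\sum_kz_kn_k\Big)^2+\kappa KV,\qquad J=2r-\frac{\av Q}{1+\kappa}.
\]
At the true values $r=1+\kappa Z$ and $z_k=\lambda_ky_k$, the bracket in $Q$ equals $p$. Equations (\ref{pmean}) and (\ref{stat}) then say that $J$ is stationary in $r$ and in each $z_k$. As $Q$ is a homogeneous quadratic in $(r,{\bf z})$, Euler's identity gives $\av Q=(1+\kappa)r$, so that $J=1+\kappa Z$ at this point. By the chain rule, $\kappa\,\partial_jZ$ equals $\partial_jJ$ taken at fixed $(r,{\bf z})$. Using $\partial_j\varphi=-\tau_j\varphi$ and $\partial_jn_j=-\partial_jm_j=tm_j^2$, we find
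\[
(1+\kappa)\,\partial_jZ=\Gamma_j-\kappa\av{tm_j^2V}+\Cov\Big(\tau_j,\frac{p^2}\kappa+KV\Big),
\]
where
\begin{equation}\label{Gam}
\Gamma_j=\av{tm_j^2(2z_jp+z_j^2K)}=\av{Km_j^2(2z_jR+z_j^2t)} .
\end{equation}
Apply (\ref{ibp}) to $f=(\tau_j-\av{\tau_j})V$. This gives
\[
\Cov(\tau_j,KV)=\Cov\big(\tau_j,V+\kappa(tV)'\big)+\kappa\av{tm_j^2V},
\]
and $(tV)'=\sum_kz_k^2m_k^2$. With $b_k=m_k+\kappa m_k^2$, we arrive at
\begin{equation}\label{grad}
(1+\kappa)\,\partial_jZ=\Gamma_j+\Cov(\tau_j,\Xi),\qquad \Xi=\frac{p^2}{\kappa}+\sum_kz_k^2b_k .
\end{equation}
The function $h=\tau_2-\tau_1=\delta\tau_1\tau_2$ is strictly increasing, and
\begin{equation}\label{diff}
(1+\kappa)(\partial_1Z-\partial_2Z)=\Gamma_1-\Gamma_2+\Cov(h,-\Xi).
\end{equation}

The covariance is positive, but $\Gamma_1-\Gamma_2$ can be negative, so we need a quantitative bound. Let
\[
\Theta=\sum_{i=1}^2z_i(pn_i-z_ib_i).
\]
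By (\ref{ibp}), $\av{b_i}=\av{Km_i}$, so $\av\Theta=0$ by (\ref{stat}). Since $p'=-\kappa\sum_kz_kn_k'$,
\[
(-\Xi-\Theta)'=p\Big(2\sum_kz_kn_k'-z_1n_1'-z_2n_2'\Big)-p'(z_1n_1+z_2n_2)-\sum_{k\geq3}z_k^2b_k'>0 .
\]
Chebyshev's inequality gives $\Cov(h,-\Xi)>\av{h\Theta}$. Another use of (\ref{ibp}) gives $\av{Km_ih}=\av{b_ih}+\kappa\av{tm_ih'}\geq\av{b_ih}$. Also, $pn_i=z_iKm_iR/y_i$. Consequently,
\begin{equation}\label{covbound}
\Cov(h,-\Xi)>\sum_{i=1}^2z_i^2\av{Km_ih\left(\frac R{y_i}-1\right)} .
\end{equation}
The following inequality, proved in Appendix~A, shows that this is enough.

\begin{lemma}\label{key}
If $\lambda_1>\lambda_2$, then
\begin{equation}\label{keyineq}
\Gamma_1-\Gamma_2+\sum_{i=1}^2z_i^2\av{Km_ih\left(\frac R{y_i}-1\right)}\geq0 .
\end{equation}
\end{lemma}

Combining (\ref{diff}), (\ref{covbound}) and (\ref{keyineq}) proves (\ref{goal}).

\subsection{The Convergence Rate}
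Let $M\geq3$ and $\lam=(\epsilon,\lam^\circ)$, where $\lam^\circ\in(0,\infty)^{M-1}$ is fixed and $\epsilon\to0$. By (\ref{Hv}), the first row and column of the symmetric matrix ${\bf H}$ are $O(\epsilon)$. The remaining block dominates $\diag(a_2,\dots,a_M)$, which stays bounded away from zero. Hence $\lambda_{min}({\bf H})=H_{11}+O(\epsilon^2)$. By (\ref{Hv}), dominated convergence and (\ref{ibp}), $H_{11}/\epsilon\to(1+\kappa)g(\lam^\circ)$. Therefore
\begin{equation}
\gamma=2\mu\epsilon\,\big(g(\lam^\circ)+o(1)\big).
\end{equation}
For small $\epsilon$ this is below the rate for white input, so $\gamma$ is not Schur-convex. On the other hand, spreading $\lam^\circ$ increases $g(\lam^\circ)$ by (\ref{comp1}), and so increases $\gamma$ for small $\epsilon$. Thus $\gamma$ is not Schur-concave. This completes the proof of Theorem~\ref{main}.

\subsection{The Error of the Separation Principle}
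Suppose $\lambda_k>\lambda_l$. Then $m_k<m_l$, $n_k>n_l$, and $m_l/m_k$ is increasing in $t$. The first form of (\ref{stat}) and Chebyshev's inequality give $y_k<y_l$. The second form gives $z_k>z_l$, and hence $x_k>x_l$ by (\ref{Rx}). From (\ref{mom}), $a_k>a_l$ and $a_k/\lambda_k<a_l/\lambda_l$. The real counterparts of the last two facts are known for the spatial sign covariance matrix \cite{Durre}. With $\one^T{\bf a}=1$, they imply $a_{max}\leq\max_k\lambda_k/T$.

Since $\one^T{\bf H}={\bf a}^T$, we have ${\bf a}^T{\bf y}=g$ and ${\bf a}^T{\bf x}=T$. Chebyshev's inequality for the probabilities $a_k$ gives
\[
Z=\sum_ka_k\frac{\lambda_k}{a_k}y_k\leq T\,{\bf a}^T{\bf y}=Tg ,
\]
which is $\zeta\leq\zeta_{sep}$. Inserting (\ref{Rx}) in ${\bf a}^T{\bf x}=T$ gives $(1+\kappa)Tg=1+\kappa Z+{\bf a}^T{\bf z}$. As $Z\geq1$ by (\ref{white}),
\begin{equation}\label{gap}
(1+\kappa)(Tg-Z)=1-Z+{\bf a}^T{\bf z}\leq1-(1-a_{max})Z\leq a_{max}.
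\end{equation}
Because $\kappa/(1+\kappa)=\mu/2$, this proves (\ref{sepbound}). It also shows that $\zeta/\zeta_{sep}=Z/(Tg)\to1$ as $\mu\to2$. Finally,
\[
\frac{\partial Z}{\partial\kappa}=-{\bf x}^T{\bf L}{\bf y}=-\sum_{k<l}B_{kl}(x_k-x_l)(y_k-y_l)\geq0 ,
\]
which completes the proof of Theorem~\ref{septhm}.

\subsection{Tracking}
Every spectrum of power $T$ is majorized by $(T-(M-1)\epsilon,\epsilon,\dots,\epsilon)$ for all small $\epsilon$. Along this family $g\to\infty$ as $\epsilon\to0$, by Fatou's lemma, and $Z/g\to T$ by (\ref{gap}). By (\ref{XZ}),
\[
X\to\frac{1+\kappa M}{1+\kappa}\,T=T\Big(1+\frac{(M-1)\mu}2\Big).
\]
Since $X$ is Schur-concave, this limit is its infimum.

For the second claim of Theorem~\ref{track}, we may take $T=M$, because scaling the input is equivalent to scaling $\sigma_q^2$. Let $\lam=\one+{\bf e}$ with $\one^T{\bf e}=0$. Uniformly in $t$,
\[
\varphi=(1+t)^{-M}\left(1+\frac{\|{\bf e}\|^2t^2}{2(1+t)^2}+O(\|{\bf e}\|^3)\right).
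\]
Integrating and using (\ref{mom}), we obtain
\begin{gather*}
g=\frac1{M-1}\left(1+\frac{\|{\bf e}\|^2}{M(M+1)}\right)+O(\|{\bf e}\|^3),\\
\lam-T{\bf a}=\frac{{\bf e}}{M+1}+O(\|{\bf e}\|^2),\qquad
{\bf c}-g{\bf a}=-\frac{{\bf e}}{M(M^2-1)}+O(\|{\bf e}\|^2).
\end{gather*}
For white input, $B_{kl}=1/(M(M+1))$ when $k\neq l$, so ${\bf H}$ acts on zero-sum vectors as the scalar $1/M+\kappa/(M+1)$. From ${\bf H}\one={\bf a}$ we have the identity $Z-Tg=(\lam-T{\bf a})^T{\bf H}^{-1}({\bf c}-g{\bf a})$. This and (\ref{XZ}) give, up to $O(\|{\bf e}\|^3)$,
\begin{equation}\label{local}
Z=\frac M{M-1}\big(1+(1+\kappa)\theta\big),\qquad X=M^2(1-\theta),\qquad \theta=\frac{\|{\bf e}\|^2}{(M+1)(M+1+\kappa M)} .
\end{equation}

For white input, $\zeta_{track}=J_v+J_q-\sigma_q^2M$, where
\[
J_v=\frac{\kappa\sigma_v^2M}{M-1},\qquad J_q=\frac{(1+\kappa)^2}{4\kappa}\sigma_q^2M^2 .
\]
The sum tends to infinity as $\kappa\to0$ and as $\kappa\to\infty$. At its minimizer the derivative vanishes, which gives $(1+\kappa)J_v=(1-\kappa)J_q$. Keep this step-size and color the input. By (\ref{local}), the tracking EMSE changes by
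\[
\theta\big((1+\kappa)J_v-J_q\big)+O(\|{\bf e}\|^3)=-\kappa\theta J_q+O(\|{\bf e}\|^3),
\]
which is negative for all small ${\bf e}\neq{\bf 0}$. Retuning the step-size can only lower it further. This proves Theorem~\ref{track}.

\section{Numerical Results}\label{num}
We illustrate the results on the correlation model ${\bf R}_u(i,j)=\alpha_c^{|i-j|}$ of \cite{Source}, with $M=2$ and $\mu=1$. The eigenvalues are $1\pm\alpha_c$. The entries of Table~\ref{tab2} are evaluations of the exact expressions, obtained by inverting ${\bf H}$ directly. They are not simulations and are not used in the proofs. The EMSE and MSD rise with $\alpha_c$, while the lag error falls toward half of its value for white input.

As a check on Proposition~\ref{explicit}, take $\alpha_c=0.5$. The roots of (\ref{secular}) are $2\mp\sqrt7/2$, the weights $w_j$ are $(0.3333,\,0.0814,\,0.5853)$, and the values $U(s_j)$ are $(1,\,2.181,\,4.525)$. Equation (\ref{ZWX}) gives $1+Z=3.159$, in agreement with the table.

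\begin{table}[h]
\caption{Performance for $M=2$ and $\mu=1$.}\label{tab2}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline $\alpha_c$ & $\zeta/\sigma_v^2$ & $\zeta_{sep}/\sigma_v^2$ & MSD$/\sigma_v^2$ & $\zeta_{lag}/\sigma_q^2$\\
\hline 0 & 2.00 & 2.00 & 2.00 & 2.00\\
\hline 0.5 & 2.16 & 2.20 & 2.29 & 1.86\\
\hline 0.9 & 3.07 & 3.27 & 4.45 & 1.42\\
\hline 0.99 & 4.97 & 5.35 & 16.16 & 1.16\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{con}
We determined how the exact mean-square performance of the NLMS algorithm responds to eigenvalue spread. White input is the unique best input for the steady-state EMSE and MSD, and the unique worst input for the lag error under isotropic drift. For a tuned tracking filter it is never optimal. The separation principle gives an upper bound on the EMSE that becomes exact in relative terms as $\mu\to2$. All results assume independent circular complex Gaussian regressors. Real Gaussian input and regressors with shift structure are not covered.

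\section*{Appendix A: Proof of Lemma~\ref{key}}
For $i=1,2$, define two probability averages and a weight by
\[
E_if=\frac{\av{Km_if}}{\av{Km_i}},\qquad \hat E_if=\frac{E_i[Rf]}{y_i},\qquad G_i=z_i^2\av{Km_i}.
\]
Here $\hat E_i1=1$ by (\ref{stat}). Since $m_i=1-\lambda_i\tau_i$, equation (\ref{Gam}) becomes $\Gamma_i=G_i(2/\lambda_i-2\hat E_i\tau_i+E_i\tau_i)$. The sum in (\ref{keyineq}) equals $\sum_iG_i(\hat E_i-E_i)(\tau_2-\tau_1)$. So the left side of (\ref{keyineq}) is $P_1-P_2$, where
\begin{equation}\label{Pi}
P_i=G_i\left[\frac2{\lambda_i}-(3\hat E_i-2E_i)\tau_i+(\hat E_i-E_i)\tau_{3-i}\right].
\end{equation}

We first express the mixed averages through three numbers. The function $q=m_2/m_1$ is strictly increasing, with $q=1+\delta\tau_2$ and $1/q=1-\delta\tau_1$. Let
\[
\xi=\hat E_1q=\frac{\av{KRm_2}}{\av{KRm_1}},\qquad \eta=E_1q=\frac{\av{Km_2}}{\av{Km_1}},\qquad \rho=\frac{z_2}{z_1}.
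\]
As $R$ and $q$ are increasing, Chebyshev's inequality gives $\xi\geq\eta>1$. We also have $\hat E_2[1/q]=1/\xi$, $E_2[1/q]=1/\eta$ and $y_2/y_1=\xi/\eta$. Hence
\begin{equation}\label{mixed}
\begin{gathered}
\delta\hat E_1\tau_2=\xi-1,\qquad \delta E_1\tau_2=\eta-1,\qquad
\delta\hat E_2\tau_1=1-\frac1\xi,\qquad \delta E_2\tau_1=1-\frac1\eta,\\
\frac{\lambda_2}{\lambda_1}=\frac{\rho\eta}{\xi},\qquad \frac{G_2}{G_1}=\rho^2\eta .
\end{gathered}
\end{equation}

The remaining averages in (\ref{Pi}) are controlled by the single function
\[
\psi=\tau_2-\xi\tau_1=\tau_1(q-\xi)=\tau_2(1-\xi/q).
\]
We claim that
\begin{equation}\label{claim}
(3\hat E_i-2E_i)\psi\geq0,\qquad i=1,2 .
\end{equation}
The factor $q-\xi$ is increasing and has zero mean under $\hat E_1$. The factor $1-\xi/q$ is increasing and has zero mean under $\hat E_2$. So Chebyshev's inequality gives $\hat E_i\psi\geq0$ for both $i$.

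Next, $\psi$ is negative for $t>0$ as long as $q<\xi$, and it is positive and strictly increasing once $q>\xi$. The function $\psi-\hat E_i\psi$ has zero mean under $\hat E_i$, and $\hat E_i\psi\geq0$. It therefore changes sign exactly once, from negative to positive, at some $t_i\in(0,\infty)$. Since $1/R$ is decreasing,
\[
E_i\psi-\hat E_i\psi=\hat E_i\left[\frac{y_i}{R}\,(\psi-\hat E_i\psi)\right]\leq\frac{y_i}{R(t_i)}\,\hat E_i\big[\psi-\hat E_i\psi\big]=0 .
\]
Thus $(3\hat E_i-2E_i)\psi\geq\hat E_i\psi\geq0$, which proves (\ref{claim}).

By (\ref{claim}) and (\ref{mixed}),
\[
\delta(3\hat E_1-2E_1)\tau_1\leq\frac{3\xi-2\eta-1}{\xi},\qquad
\delta(3\hat E_2-2E_2)\tau_2\geq\xi-3+\frac{2\xi}\eta .
\]
Substitute these bounds and (\ref{mixed}) in (\ref{Pi}), using $\delta/\lambda_1=1-\rho\eta/\xi$ and $\delta/\lambda_2=\xi/(\rho\eta)-1$. This yields
\begin{align*}
\frac{\xi\delta P_1}{G_1}&\geq\xi^2-\xi\eta-\xi+2\eta+1-2\rho\eta,\\
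\frac{\xi\delta P_2}{G_1}&\leq2\rho\xi^2-\rho^2\left(\xi^2\eta+2\xi^2-\xi\eta-\xi+\eta\right).
\end{align*}
Subtracting and regrouping, we obtain
\begin{equation}
\frac{\xi\delta}{G_1}(P_1-P_2)\geq(1+\eta)(1-\rho\xi)^2+(1-\rho)^2(\xi-\eta)(\xi-1),
\end{equation}
as can be checked by comparing the coefficients of $1$, $\rho$ and $\rho^2$. Both terms are nonnegative because $\xi\geq\eta>1$. This proves the lemma.

\end{document}
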